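# Error Bounds Along Paths and the Inversion of Lipschitz Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clarke's inverse function theorem for a Lipschitz mapping $g$ of $\mathbb R^n$ into itself requires that, for every $y^*\ne0$, zero lie outside the convex hull of the limiting Fréchet subdifferential of $\langle y^*,g\rangle$. We prove that the convex hull can be replaced by segments: it is enough that none of these subdifferentials contain zero or two vectors pointing in opposite directions. For $n\ge2$, opposite vectors may even be allowed on a closed set of zero $(n-2)$-dimensional Hausdorff measure, and this exponent is sharp. We also obtain a necessary and sufficient condition for Lipschitz invertibility which involves the functions $\langle y^*,g\rangle$ one at a time. For Lipschitz mappings from $\mathbb R^n$ to $\mathbb R^d$, $d\le n$, a continuous local right inverse exists if zero is not a convex combination of $n-d+2$ subgradients of any $\langle y^*,g\rangle$, $y^*\neq 0$. The proofs rest on error bounds in spaces of continuous functions.

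**Key Words.** Error bounds, Inverse function theorem, Limiting Fréchet subdifferential, Strong regularity, Continuous selection.

**AMS Classification.** 49J52, 90C31, 26B10.

## 1. Introduction

Consider the equation

$$g(x,u)=z, \tag{1}$$

where $g$ takes values in $\mathbb R^d$ and is Lipschitz in $x$, and $(u,z)$ is a parameter. Near a given solution one wants to know whether (1) remains solvable, whether a solution can be chosen continuously, and whether it is unique. An error bound

$$d\big(x,\{x':g(x',u)=z\}\big)\le a\,|g(x,u)-z|$$

settles the first question but not the other two.

Suppose that $g:\mathbb R^n\to\mathbb R^n$ does not depend on $u$, and let $\partial$ denote the limiting Fréchet subdifferential. The error bound holds for all $(x,z)$ near $(\bar x,g(\bar x))$ if and only if

$$0\notin\partial\langle y^*,g\rangle(\bar x)\qquad\text{for all }y^*\ne0. \tag{2}$$

This is Mordukhovich's criterion [19]. The hypothesis of Clarke's inverse function theorem [4], nonsingularity of the generalized Jacobian, is equivalent to

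$$0\notin\operatorname{co}\partial\langle y^*,g\rangle(\bar x)\qquad\text{for all }y^*\ne0. \tag{3}$$

Condition (2) does not give uniqueness. Condition (3) does, but it sacrifices the nonconvexity of the subdifferential.

Our aim is to determine how much convexification is needed. Write $\operatorname{co}_jK$ for the set of convex combinations of at most $j$ points of $K$. For a mapping $g$ which is Lipschitz near $\bar x$ we prove the following.

**A. Two subgradients suffice.** If $g:\mathbb R^n\to\mathbb R^n$ and

$$0\notin\operatorname{co}_2\partial\langle y^*,g\rangle(\bar x)\qquad\text{for all }y^*\ne0, \tag{4}$$

then $g$ has a Lipschitz local inverse (Corollary 9). For $n\ge2$ it is enough that (2) hold at $\bar x$ and that (4) hold at all nearby points outside a closed $\mathcal H^{n-2}$-null set (Theorem 10). For every $n\ge3$ there is a mapping which satisfies (4) everywhere and (3) nowhere (Example 13).

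**B. An exact condition.** Say that a real function $f$ *descends along paths* near $\bar x$ if there are $r>0$ and an open ball $V$ around $\bar x$ with this property: for every path $x:[0,1]\to V$ there are arbitrarily small $t>0$ and paths $y$ with $|y(p)-x(p)|\le t$ and $f(y(p))\le f(x(p))-rt$ for all $p$. Then $g:\mathbb R^n\to\mathbb R^n$ has a Lipschitz local inverse *if and only if* each $\langle y^*,g\rangle$, $y^*\neq0$, descends along paths near $\bar x$. Theorem 8 gives the corresponding implicit function theorem, with $u$ in any metric space.

**C. Underdetermined systems.** If $g:\mathbb R^n\to\mathbb R^d$, $d\le n$, and (4) holds with $\operatorname{co}_j$ in place of $\operatorname{co}_2$, where $j=\min(d+1,\,n-d+2)$, then $g$ has a continuous, calm local right inverse (Corollary 15).

Our starting point is the paper of Bosch, Jourani and Henrion [3]. They show that $\varepsilon$-Fréchet subdifferentials detect error bounds in every Banach space, Asplund or not. We use this idea in the non-Asplund space of continuous paths. An error bound there forces the fibres of $g$ to be locally connected by paths. On the other hand, almost all fibres of a Lipschitz mapping of $\mathbb R^n$ into itself are locally finite. Together these two facts give uniqueness.

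We mention the closest earlier results.

- Kummer [15] characterized Lipschitz invertibility by a primal condition on the strict graphical derivative.
- Warga [24] obtained it from uniformly nonsingular smooth approximations of the whole mapping.
- Pourciau [20] gave the global form of Clarke's theorem.
- Arutyunov, Izmailov and Zhukovskiy [1] proved the existence of a continuous right inverse under the full convex hull condition.

To our knowledge, statements A, B and C are new.

Several ingredients of the method have precedents. Ekeland's principle on a space of paths is a standard tool for minimax theorems [2]. Our notion of descent is akin to the weak slope [6], [14], and Katriel [14] used mountain pass arguments to prove injectivity. The link between the index of a critical point and the number of active gradients is familiar for min-type functions [8], and Lewis and Pang [16] found opposite normals to sublevel sets in the mountain pass setting. Homological counterparts of our notion are the truncated microsupport [13] and the subdifferential of Vichery [23]; see also [12]. The skeleton inductions of Section 5.2 follow Michael [18].

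Section 2 fixes the notation. Section 3 treats error bounds for continuous families of points and reduces them to scalar conditions. Section 4 verifies these conditions by means of approximate subdifferentials. Both sections are set in an arbitrary Banach space. Section 5 contains the main results.

## 2. Notation and Preliminaries

Throughout, $X$ is a Banach space, $U$ is a metric space, $B(x,r)$ is a closed ball and $|\cdot|$ is the Euclidean norm. All functions and mappings are continuous and defined on the whole space; by a cut-off, this is no restriction for local statements. "Lipschitz in $x$" means with a constant independent of $u$. A mapping of $\mathbb R^n$ into itself is *Lipschitz invertible at* $\bar x$ if it takes an open neighborhood of $\bar x$ bijectively onto an open set and the inverse is Lipschitz.

As in [3], the $\varepsilon$-Fréchet subdifferential of a function $\Phi$ on a Banach space is

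$$\partial^\varepsilon\Phi(x)=\Big\{x^*:\ \liminf_{h\to0}\frac{\Phi(x+h)-\Phi(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\}.$$

Let $f:X\times U\to\mathbb R$ be $\ell$-Lipschitz in $x$ near $(x_0,u_0)$, and let $L\subset X$ be a finite-dimensional subspace. We denote by $\partial_Lf(x_0,u_0)\subset L^*$ the set of limits of sequences $(\xi_i)$, where $\xi_i$ is an $\varepsilon_i$-Fréchet subgradient at $0$ of $h\in L\mapsto f(x_i+h,u_i)$, with $(x_i,u_i)\to(x_0,u_0)$ and $\varepsilon_i\to0$. Near $(x_0,u_0)$ the mapping $\partial_Lf$ has closed graph and is bounded by $\ell$. Restriction to a subspace $L'\subset L$ takes $\partial_Lf$ into $\partial_{L'}f$. The partial *approximate subdifferential* is the weak-star compact set

$$\partial f(x_0,u_0)=\{x^*\in X^*:\ x^*|_L\in\partial_Lf(x_0,u_0)\text{ for all }L\}.$$

Without the parameter, this is Ioffe's subdifferential [10]. If $\dim X<\infty$, it is the partial limiting Fréchet subdifferential of [3].

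**Proposition 1.** *If $d(0,\operatorname{co}_j\partial f(x_0,u_0))>r$, then there are a finite-dimensional subspace $L$, a set $K\subset L^*$ and a neighborhood $V$ of $(x_0,u_0)$ such that $d(0,\operatorname{co}_jK)>r$ and $\partial_Lf(x,u)\subset K$ on $V$.*

*Proof.* Suppose that for every $L$ some convex combination of $j$ elements of $\partial_Lf(x_0,u_0)$ has norm at most $r$. Extend these elements to $X$ with norm at most $\ell$. Pass to a subnet, along the directed set of all $L$, on which they converge weak-star and the weights converge. The limits belong to $\partial f(x_0,u_0)$ and have a convex combination of norm at most $r$, a contradiction.

So $d(0,\operatorname{co}_j\partial_Lf(x_0,u_0))>r$ for some $L$. Take for $K$ a small neighborhood of $\partial_Lf(x_0,u_0)$, and use the closed graph and the boundedness of $\partial_Lf$. □

We write $\dim$ for covering dimension and $\mathcal H^m$ for Hausdorff measure. The following facts are standard; see [9] and [7, 2.10.25].

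- **(D1)** Let $P$ be a compact metric space with $\dim P\le k$. Every open cover of $P$ has a finite subordinate partition of unity with at most $k+1$ functions nonzero at each point. Closed subsets of $P$ have dimension at most $k$, and $\dim(P\times[0,1])\le k+1$.
- **(D2)** Let $g$ be a Lipschitz mapping from a closed ball of $\mathbb R^n$ to $\mathbb R^d$, $d\le n$. For almost every $z$ the fibre $g^{-1}(z)$ has finite $\mathcal H^{n-d}$ measure. Hence it has dimension at most $n-d$, and it is finite if $n=d$.

We also need a classical lifting lemma (compare [11]).

**Lemma 2.** *Let $g:\mathbb R^n\to\mathbb R^n$, $z_0=g(x_0)$ and $R\in\,]0,\infty]$. Let $C\ni z_0$ be convex, with $a|z-z_0|<R$ on $C$. Suppose that $g$ has an $a$-Lipschitz local inverse at every $x$ with $|x-x_0|<R$ and $g(x)\in C$. Then each segment $[z_0,z]\subset C$ has a unique lift starting at $x_0$, and its endpoint $\sigma(z)$ is an $a$-Lipschitz function of $z\in C$.*

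*Proof.* A partial lift is unique and $a$-Lipschitz. It therefore converges at the end of its interval of definition, to a point where $g$ has a local inverse, and so it can be continued. Finitely many local inverses cover the lift of $[z_0,z]$, and they also lift nearby segments. Thus $\sigma$ agrees locally with a local inverse. Since $C$ is convex, $\sigma$ is $a$-Lipschitz. □

## 3. Error Bounds Using Fréchet Subdifferentials

Let $\mathcal P$ be a class of compact metric spaces which contains the nonempty closed subsets of its members. We use three such classes:

- $\mathcal P_k$, the spaces of dimension at most $k$;
- $\mathcal P_\infty$, all compact metric spaces;
- $\mathcal A$, the compact subsets of $[0,1]$.

A *family* over $P$ is a continuous mapping $(x,u):P\to X\times U$. Relations between functions on $P$ are understood pointwise, and $\|\cdot\|_\infty$ is the norm of $C(P,X)$.

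Let $W\subset X\times U$ be open. We say that $f$ *descends along $\mathcal P$ at rate $r$ on $W$* if, for every $P\in\mathcal P$ and every family $(x,u):P\to W$, the function

$$\Phi(y)=\max_{p\in P}\big[f(y(p),u(p))-f(x(p),u(p))\big],\qquad y\in C(P,X),$$

satisfies $0\notin\partial^\varepsilon\Phi(x)$ for all $\varepsilon\in\,]0,r[$. This is the condition of [3, Theorem 2], written in $C(P,X)$. Equivalently, for each $r'\in\,]0,r[$ there are arbitrarily small $t>0$ and $y\in C(P,X)$ with

$$\|y-x\|_\infty\le t,\qquad f(y,u)\le f(x,u)-r't. \tag{5}$$

If there is no parameter and $W$ is convex, then a family over a member of $\mathcal A$ extends to a path in $W$. In that case, descent along $\mathcal A$ at some positive rate is the descent along paths of Section 1.

We begin with the system $f(x,u)\le0$.

**Theorem 3.** *Suppose that $f$ descends along $\mathcal P$ at rate $r$ on $W$. Let $a>1/r$, let $(x,u)$ be a family over $P\in\mathcal P$, and put $\rho=\max(0,f(x,u))$. Assume that $(x',u(p))\in W$ whenever $\|x'-x(p)\|\le a\rho(p)$ and $f(x',u(p))>0$. Then there is $y\in C(P,X)$ with*

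$$f(y,u)\le0,\qquad \|y-x\|\le a\rho .$$

*Proof.* Choose $r'<r$ with $b:=ar'>1$. Set $\Psi(y)=\max_P\max(0,f(y,u))$ and

$$\Omega=\{y\in C(P,X):\ r'\|y-x\|\le\max(0,\,b\rho-\Psi(y))\text{ on }P\}.$$

The function $\Psi$ is continuous. The set $\Omega$ is closed and contains $x$, and its elements satisfy $\|y-x\|\le a\rho$. By Ekeland's principle there is $y\in\Omega$ such that

$$\Psi(y')\ge\Psi(y)-\tfrac12r'\|y'-y\|_\infty\qquad\text{for all }y'\in\Omega. \tag{6}$$

Suppose that $s:=\Psi(y)>0$, and let $A=\{p:f(y(p),u(p))=s\}$. We have $b\rho>s$ on $A$. Indeed, if $p\in A$ and $b\rho(p)\le s$, then $y(p)=x(p)$, so $\rho(p)=s$, which contradicts $b>1$.

Take a closed neighborhood $Q$ of $A$ on which $b\rho>s$ and $f(y,u)>0$. Then $Q\in\mathcal P$ and $(y,u)(Q)\subset W$. Let $\chi:P\to[0,1]$ be continuous, supported in the interior of $Q$, and equal to $1$ on an open set $N\supset A$. By (5) there are arbitrarily small $t>0$ and $v\in C(Q,X)$ with $\|v\|_\infty\le t$ and $f(y+v,u)\le f(y,u)-r't$ on $Q$. Put $y'=y+\chi v$.

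On $N$ we have $f(y',u)\le s-r't$. On the compact set $P\setminus N$ we have $f(y,u)<s$, so the same inequality holds there for small $t$. Thus $\Psi(y')\le s-r't$ for small $t$. On $Q$,

$$r'\|y'-x\|\le b\rho-s+r't\le b\rho-\Psi(y'),$$

while $y'=y$ off $Q$. Hence $y'\in\Omega$, and this contradicts (6). So $\Psi(y)=0$. □

**Lemma 4.** *Descent along $\mathcal P$ has the following properties.*

(i) *If $f$ descends at rate $r$ on $W$ and $h$ is $\varepsilon$-Lipschitz in $x$ on $W$, with $\varepsilon<r$, then $f+h$ descends at rate $r-\varepsilon$ on $W$.*

(ii) *If $f$ descends at rate $r$ on a neighborhood of each point of $W$, then it does so on $W$.*

(iii) *If the functions $f_j$ descend at rate $r$ on $W$ and converge uniformly on $W$ to $f$, then $f$ descends at rate $r$ on $W$.*

*Proof.* Assertion (i) follows from (5).

For the other two we use a weighted form of (5). Let $f$ descend at rate $r$ on $W$, let $r'<r$, and let $(x,u)$ be a family over $P\in\mathcal P$. Let $w\ge0$ be continuous on $P$, with $B(x(p),w(p))\times\{u(p)\}\subset W$ whenever $w(p)>0$. Then there is a continuous $y$ with

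$$\|y-x\|\le w,\qquad f(y,u)\le f(x,u)-r'w. \tag{7}$$

To see this, apply Theorem 3, with parameter space $P$ and $a=1/r'$, to the function

$$(x',p)\mapsto f(x',u(p))-f(x(p),u(p))+r'w(p).$$

(ii) Given a family in $W$, choose a finite partition of unity $(\chi_j)$ on $P$ such that $(x,u)(\operatorname{supp}\chi_j)$ lies in an open set on which $f$ descends at rate $r$. For small $t$, apply (7) successively with $w=t\chi_1,\,t\chi_2,\dots$. The sum of the resulting inequalities is (5).

(iii) Fix a small $t$ and $r'<r''<r$. Apply (7) to $f_j$ with $w=t$ and rate $r''$, where $j$ is so large that $2\sup_W|f_j-f|\le(r''-r')t$. □

Now we pass to the system

$$g(x,u)-z\in D, \tag{S}$$

where $D\subset\mathbb R^d$ is closed and convex, $g:X\times U\to\mathbb R^d$ is Lipschitz in $x$ near $(\bar x,\bar u)$, and $\bar z:=g(\bar x,\bar u)\in D$. The normal cone to $D$ at $\bar z$ is denoted by $N(D,\bar z)$.

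**Theorem 5.** *The following assertions are equivalent:*

(α) *There are $a,s>0$ such that, for every $P\in\mathcal P$ and every continuous $(x,u,z):P\to B(\bar x,s)\times B(\bar u,s)\times B(0,s)$, there is $y\in C(P,X)$ with*

$$g(y,u)-z\in D,\qquad\|y-x\|\le a\,d(g(x,u)-z,D).$$

(β) *For every nonzero $y^*\in N(D,\bar z)$, the function $\langle y^*,g\rangle$ descends along $\mathcal P$ at a positive rate on some neighborhood of $(\bar x,\bar u)$.*

*Proof.* (α)⇒(β). Let $y^*\in N(D,\bar z)$ be a unit vector, and let $(x,u)$ be a family close to $(\bar x,\bar u)$. For small $t>0$ put $z=g(x,u)-\bar z-ty^*$, so that $d(g(x,u)-z,D)=t$. Then (α) gives $y$ with $\|y-x\|\le at$ and $\langle y^*,g(y,u)-z-\bar z\rangle\le0$. The latter inequality reads $\langle y^*,g(y,u)\rangle\le\langle y^*,g(x,u)\rangle-t$. So the rate is at least $1/a$.

(β)⇒(α). Let $\Sigma$ be the set of unit vectors in $N(D,\bar z)$. If $\Sigma$ is empty, then $\bar z\in\operatorname{int}D$ and (α) is trivial. Otherwise, Lemma 4(i) and the compactness of $\Sigma$ give $r>0$, an open set $\Sigma'\supset\Sigma$ and a neighborhood $V$ of $(\bar x,\bar u)$ on which every $\langle y^*,g\rangle$, $y^*\in\Sigma'$, descends at rate $2r$. We may assume that $g$ is Lipschitz in $x$ on $V$.

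The function $d(\cdot,D)$ is $\mathcal C^1$ off $D$. Its gradient at $w$ is a unit normal to $D$ at the projection of $w$, and so it lies in $\Sigma'$ if $w$ is close to $\bar z$. Put $f(x,u,z)=d(g(x,u)-z,D)$. Let $W$ be the set where $f>0$ in a small open neighborhood of $(\bar x,\bar u,0)$.

At a point of $W$, let $y^*\in\Sigma'$ be the corresponding gradient. Near that point, $f-\langle y^*,g\rangle$ is $r$-Lipschitz in $x$. By Lemma 4(i) and (ii), $f$ descends at rate $r$ on $W$. Now apply Theorem 3 with $a=2/r$ and $s$ small. □

When (α) holds we call (S) *regular along $\mathcal P$*. If $P$ is a point, (α) is the usual error bound. Note that $y(p)=x(p)$ whenever $x(p)$ already solves the system.

## 4. Error Bounds Using Approximate Subdifferentials

We now give a pointwise condition which implies descent. In this section $k$ is a nonnegative integer.

**Theorem 6.** *Let $f$ be Lipschitz in $x$ near $(x_0,u_0)$, and suppose that*

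$$d\big(0,\operatorname{co}_{k+1}\partial f(x_0,u_0)\big)>r>0.$$

*Then $f$ descends along $\mathcal P_k$ at rate $r$ on a neighborhood of $(x_0,u_0)$.*

*Proof.* Take $L$, $K$ and $V$ from Proposition 1, with $V$ open and $f$ $\ell$-Lipschitz in $x$ on $V$. By separation, for any $k+1$ elements of $K$ there is $v\in L$ with $\|v\|\le1$ on which all of them are at most $-r$. Fix an inner product $(\cdot\mid\cdot)$ on $L$ whose norm satisfies $\|\cdot\|\le|\cdot|\le c\|\cdot\|$.

Let $(x,u):P\to V$ be a family with $\dim P\le k$. Let $t>0$ be so small that $B(x(p),2t)\times\{u(p)\}\subset V$ for all $p$. For $h\in L$ put $\varphi(h,p)=f(x(p)+h,u(p))$, and for $\|h\|\le t$ put

$$\varphi_\lambda(h,p)=\min_{w\in L,\ \|w\|\le2t}\Big\{\varphi(w,p)+\frac{|h-w|^2}{2\lambda}\Big\}.$$

This function is continuous, and $\varphi-\lambda\ell^2/2\le\varphi_\lambda\le\varphi$. Every minimizer $w$ satisfies $|h-w|\le2\lambda\ell$. Assume that $2\lambda\ell<t$. Then $\|w\|<2t$, so $\lambda^{-1}(h-w\mid\cdot)$ is a Fréchet subgradient of $\varphi(\cdot,p)$ at $w$ and belongs to $K$.

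We claim that, given $s,\eta>0$ and a continuous $h:P\to L$ with $\|h\|\le t-s$, there is a continuous $v:P\to L$ with $\|v\|\le1$ and

$$\varphi_\lambda(h(p)+sv(p),p)\le\varphi_\lambda(h(p),p)-rs+\eta+\frac{c^2s^2}{2\lambda}\qquad\text{for all }p. \tag{8}$$

For $q\in P$ choose a minimizer $w_q$ for $(h(q),q)$, and let $\xi_q=\lambda^{-1}(h(q)-w_q\mid\cdot)\in K$. Let $O_q$ be the open neighborhood of $q$ consisting of all $p$ with

$$\varphi(w_q,p)+\frac{|h(p)-w_q|^2}{2\lambda}<\varphi_\lambda(h(p),p)+\frac\eta2,\qquad\frac{sc}\lambda|h(p)-h(q)|<\frac\eta2 .$$

Using $w_q$ as a competitor and expanding the square, we get

$$\varphi_\lambda(h(p)+sv,p)\le\varphi_\lambda(h(p),p)+s\langle\xi_q,v\rangle+\eta+\frac{c^2s^2}{2\lambda}\qquad(p\in O_q,\ \|v\|\le1). \tag{9}$$

By (D1) there is a finite partition of unity $(\theta_i)$ with $\{\theta_i>0\}\subset O_{q_i}$ and at most $k+1$ functions nonzero at each point. For each nonempty set $I$ of at most $k+1$ indices, choose $v_I\in L$ with $\|v_I\|\le1$ and $\langle\xi_{q_i},v_I\rangle\le-r$ for all $i\in I$. Define

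$$I(p,\tau)=\{i:\theta_i(p)>\tau\max_j\theta_j(p)\},\qquad v(p)=\int_0^1v_{I(p,\tau)}\,d\tau .$$

For fixed $p$ and all but finitely many $\tau\in\,]0,1[$, the set $I(\cdot,\tau)$ is constant near $p$. So $v$ is continuous. An index $i$ which maximizes $\theta_i(p)$ belongs to every $I(p,\tau)$, $0<\tau<1$. For this index we have $p\in O_{q_i}$ and $\langle\xi_{q_i},v(p)\rangle\le-r$. Thus (9) gives (8).

Starting from $h=0$, apply the claim $N$ times with $s=t/N$ and $\eta=N^{-2}$. We obtain a continuous $h$ with $\|h\|\le t$ and

$$\varphi(h(p),p)\le\varphi(0,p)-rt+\frac{\lambda\ell^2}2+\frac1N+\frac{c^2t^2}{2\lambda N}.$$

Given $r'<r$, choose first $\lambda$ small and then $N$ large. Then $y=x+h$ satisfies (5). □

Since $\operatorname{co}_{k+1}\partial f$ is weak-star compact, Theorems 5 and 6 give the following.

**Corollary 7.** *System* (S) *is regular along $\mathcal P_k$ provided that*

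$$0\notin\operatorname{co}_{k+1}\partial\langle y^*,g\rangle(\bar x,\bar u)\qquad\text{for all nonzero }y^*\in N(D,\bar z).$$

For $k=0$ and smooth $g$ this is [3, Theorem 7] with $C=X$ and $D$ convex.

## 5. Applications

From now on $D=\{0\}$, so that (S) is equation (1). In local arguments we normalize $g(\bar x,\bar u)=0$.

### 5.1. Inverse and Implicit Functions

**Theorem 8.** *Let $g:\mathbb R^n\times U\to\mathbb R^n$ be continuous, and Lipschitz in $x$ near $(\bar x,\bar u)$, with $g(\bar x,\bar u)=0$. Then* (γ) ⇒ (β) ⇔ (α), *where*

(α) *there are $a>0$ and open neighborhoods $V$ of $\bar x$ and $N$ of $(\bar u,0)$ such that, for each $(u,z)\in N$, equation (1) has exactly one solution $\sigma(u,z)$ in $V$, and*

$$|x-\sigma(u,z)|\le a\,|g(x,u)-z|\qquad\text{for all }x\in V; \tag{10}$$

(β) *for every $y^*\ne0$, the function $\langle y^*,g\rangle$ descends along $\mathcal A$ at a positive rate on some neighborhood of $(\bar x,\bar u)$; and*

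(γ) *$0\notin\operatorname{co}_2\partial\langle y^*,g\rangle(\bar x,\bar u)$ for every $y^*\ne0$.*

*In* (α), *the mapping $\sigma$ is continuous. It is Lipschitz near $(\bar u,0)$ if $g$ is Lipschitz in $(x,u)$ near $(\bar x,\bar u)$.*

*Proof.* The implication (γ)⇒(β) is Theorem 6 with $k=1$.

Assume (α). By (10),

$$|\sigma(u,z)-\sigma(u',z')|\le a\,|g(\sigma(u,z),u')-z'|,$$

which proves the last two statements. Taking $y=\sigma(u,z)$ shows that (1) is regular along $\mathcal P_\infty$. So (β) follows from Theorem 5.

Assume (β). By Theorem 5, (1) is regular along $\mathcal A$ with some constants $a,s$. We may decrease $s$ so that $g$ is Lipschitz in $x$ on $B(\bar x,s)\times B(\bar u,s)$. Choose $\delta\in\,]0,s/2]$ such that $a|g(x,u)-z|\le s/2$ on $B(\bar x,\delta)\times B(\bar u,\delta)\times B(0,\delta)$.

We claim that for $u\in B(\bar u,\delta)$ and $|z|<\delta$ there is at most one solution with $|x-\bar x|<\delta$. Suppose that $x_0\ne x_1$ are two such solutions. By the error bound at a point, every $z'$ near $z$ has preimages $x_0'$ and $x_1'$ under $g(\cdot,u)$ with $|x_i'-x_i|\le a|z'-z|$. For $z'$ close to $z$, these points are distinct and lie in $B(\bar x,\delta)$. By (D2) we can choose $z'$ so that, moreover, the set

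$$Z=\{x\in B(\bar x,s):g(x,u)=z'\}$$

is finite.

Apply the error bound to the path $x(p)=(1-p)x_0'+px_1'$, $p\in[0,1]$, with the constant parameter $(u,z')$. It gives a continuous path $y$ in $Z$. The residual vanishes at $p=0$ and at $p=1$, so $y$ joins $x_0'$ to $x_1'$. This is impossible in a finite set, and the claim follows.

Finally, take an open ball $V$ around $\bar x$ and a neighborhood $N$ of $(\bar u,0)$ so small that

$$|x-\bar x|+a|g(x,u)-z|<\delta\qquad\text{on }V\times N.$$

Shrink $N$ so that the solution given by the error bound at $\bar x$ lies in $V$, and call this solution $\sigma(u,z)$. By the claim, the error bound at any $x\in V$ produces the same solution. This proves (10). □

Without the parameter, (α) is Lipschitz invertibility. So Theorem 8 contains statement B. It also has the following consequences.

**Corollary 9.** *Let $g:\mathbb R^n\to\mathbb R^n$ be Lipschitz near $\bar x$. Suppose that for every $y^*\ne0$ the function $f=\langle y^*,g\rangle$ has at least one of these properties:*

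(i) *$\partial f(\bar x)$ contains neither zero nor two vectors pointing in opposite directions.*

(ii) *Near $\bar x$, $f$ is the first coordinate of a bi-Lipschitz homeomorphism $H$ between open subsets of $\mathbb R^n$.*

(iii) *Near $\bar x$, $f$ is a uniform limit of $\mathcal C^1$ functions whose gradients are uniformly bounded away from zero.*

*Then $g$ is Lipschitz invertible at $\bar x$. Conversely, if $g$ is Lipschitz invertible at $\bar x$, then* (ii) *holds for every $y^*\neq0$.*

*Proof.* Each property implies descent along paths. For (i), use Theorem 6. For (ii), take $y=H^{-1}(H(x)-te_1)$. For (iii), use Theorem 6 and Lemma 4(ii), (iii). For the converse, compose $g$ with a linear isomorphism whose first row is $y^*$. □

The chart in (ii) and the approximations in (iii) may be chosen independently for each $y^*$.

We next allow (4) to fail on a small set. For discrete open mappings, the corresponding removability argument goes back to [17]. Here discreteness is not assumed.

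**Theorem 10.** *Let $n\ge2$, let $g:\mathbb R^n\to\mathbb R^n$ be Lipschitz near $\bar x$, and suppose that (2) holds. Let $E$ be a closed set with $\mathcal H^{n-2}(E)=0$, and suppose that (4) holds at every point near $\bar x$ outside $E$. Then $g$ is Lipschitz invertible at $\bar x$.*

*Proof.* Corollary 7 with $k=0$ gives an error bound with constants $a,s$. Choose $R<s/2$ such that, on $B(\bar x,2R)$, the mapping $g$ is $\ell$-Lipschitz, $|g|<s$, and (4) holds outside $E$. By Corollary 9, $g$ has a local inverse at each point of this ball outside $E$. By the error bound, these inverses are $a$-Lipschitz after shrinking their domains.

The set $Z=g(E\cap B(\bar x,2R))$ is compact and $\mathcal H^{n-2}$-null. Put $\rho=R/(2a)$. By the error bound there is $x_0$ with $|x_0-\bar x|<\min(R,\rho/\ell)$ and $z_0:=g(x_0)\notin Z$. Let $C=B(z_0,\rho)$.

We construct a dense sequence $z_1,z_2,\dots$ in $C$ such that every triangle $\operatorname{co}\{z_0,z_i,z_j\}$, $i,j\geq0$, misses $Z$. Suppose that $[z_0,z_i]$ misses $Z$. If $\operatorname{co}\{z_0,z_i,z\}$ meets $Z$, then

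$$z=z_0+\frac{w-z_0-\tau(z_i-z_0)}{\tau'}\qquad\text{for some }w\in Z,\ \tau\in[0,1],\ \tau'\in\,]0,1].$$

These $z$ form a locally Lipschitz image of a subset of the $\mathcal H^n$-null set $Z\times[0,1]^2$. Thus almost every choice of the next point is admissible.

Let $\sigma(z_j)$ be the endpoint of the lift of $[z_0,z_j]$ starting at $x_0$. Lemma 2, applied to each triangle, shows that $\sigma$ is $a$-Lipschitz on $\{z_0,z_1,\dots\}$. Hence it extends to an $a$-Lipschitz mapping on $C$, with $g\circ\sigma=\mathrm{id}$ and $\sigma(z_0)=x_0$.

By invariance of domain, $\sigma(\operatorname{int}C)$ is open. Its boundary lies in the image under $\sigma$ of the boundary sphere of $C$, and this image is at distance at least $\rho/\ell$ from $x_0$. So $\sigma(\operatorname{int}C)$ contains $\bar x$, and $\sigma$ is the required inverse. □

The next result improves Pourciau's theorem [20]. No uniformity is required for the segments.

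**Corollary 11.** *Let $n\ge2$ and let $g:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. Suppose that $d(0,\partial\langle y^*,g\rangle(x))\ge r>0$ for all $x$ and all unit vectors $y^*$, and that (4) holds outside a closed $\mathcal H^{n-2}$-null set. Then $g$ is bijective and $g^{-1}$ is $(1/r)$-Lipschitz.*

*Proof.* Fix $z$. By Theorem 6 and Lemma 4(i), (ii), the function $|g-z|$ descends along $\mathcal P_0$ at every rate less than $r$ on $\{g\ne z\}$. So Theorem 3 gives $d(x,g^{-1}(z))\le a|g(x)-z|$ for every $a>1/r$.

By Theorem 10, $g$ has a local inverse at every point, and by this estimate the local inverses are $a$-Lipschitz. Lemma 2 with $C=\mathbb R^n$ gives an $a$-Lipschitz right inverse $\sigma$. Its image is open by invariance of domain. It is also closed, since it equals $\{x:\sigma(g(x))=x\}$. Hence $\sigma=g^{-1}$. Now let $a\downarrow1/r$. □

**Remark 12.** Consider the winding mapping $(\rho e^{i\theta},w)\mapsto(\rho e^{2i\theta},w)$ of $\mathbb C\times\mathbb R^{n-2}$. It is Lipschitz, and it lifts segments without increasing their length. So it is metrically regular and satisfies (2) [22, Theorem 9.43]. Off the axis $\{\rho=0\}$ it is a local diffeomorphism, but it is not injective near $0$. Hence, for every $n\ge2$, one cannot replace $\operatorname{co}_2$ by $\operatorname{co}_1$ in (4), or $n-2$ by a larger exponent in Theorem 10.

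On the other hand, (4) is not necessary. The bi-Lipschitz spiral $g(\zeta)=\zeta|\zeta|^{i}$ of $\mathbb C$ satisfies $Dg(e^{-\pi}\zeta)=-Dg(\zeta)$, so (4) fails at $0$. Condition (β) of Theorem 8 covers such mappings.

**Example 13.** *For every $n\ge3$ there is a Lipschitz mapping of $\mathbb R^n$ into itself which satisfies (4) at every point and (3) at no point.*

By taking a product with the identity, we may assume that $n=3$. Let $\mathcal R$ be the set of rotations $R_q$, where $q$ is a unit quaternion whose four coordinates are all at least $\delta>0$. This set is compact and connected.

Any two such quaternions have positive inner product. So $R_q^{-1}R_{q'}$ is a rotation by an angle less than $\pi$, and it has no negative eigenvalue. Thus every segment with ends in $\mathcal R$ consists of invertible matrices. By compactness, the same holds for the closure of a small bounded connected open neighborhood $\mathcal O$ of $\mathcal R$.

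For $e=(1,1,1)$ and $q=1,i,j,k$, the vectors $R_q^Te$ are the vertices of a regular tetrahedron centered at $0$. So for small $\delta$ there are $A_1,\dots,A_4\in\mathcal R$ with $0\in\operatorname{co}\{A_1^Te,\dots,A_4^Te\}$.

Let $h$ be a $\mathcal C^1$ mapping with $Dh\in\mathcal O$ everywhere, and let $x_0\in\mathbb R^3$ and $A\in\mathcal O$. We can modify $h$ in an arbitrarily small ball around $x_0$, keeping $Dh\in\mathcal O$, so that $Dh=A$ on a smaller ball. First make $h$ affine near $x_0$, with derivative $A_0=Dh(x_0)$, by a $\mathcal C^1$-small cut-off. Then replace this affine piece by

$$h(x_0)+M\big(\gamma(|x-x_0|)\big)(x-x_0).$$

Here $M$ is a smooth path in $\mathcal O$ from $A$ to $A_0$, and $\gamma$ passes from $0$ near $t=0$ to $1$, with $\sup_t|t\gamma'(t)|$ as small as we like.

Start from a linear mapping in $\mathcal O$ and perform this modification for a sequence of pairs $(x_0,A)$ in which each element of $\mathbb Q^3\times\{A_1,\dots,A_4\}$ occurs infinitely often. Let $\rho_j\to0$ be the radius of the $j$th inner ball. Choose the later balls so small that all subsequent changes add up to at most $\rho_j/j$ in the uniform norm. Let $g$ be the limit.

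Subgradients of a uniform limit are limits of gradients of the approximations [22, Corollary 8.47]. Therefore $\partial\langle y^*,g\rangle(x)\subset\{A^Ty^*:A\in\operatorname{cl}\mathcal O\}$, and (4) holds everywhere.

By the divergence theorem, the mean of $Dg$ over the $j$th inner ball is within $O(1/j)$ of the $j$th matrix. The generalized Jacobian is convex-valued and upper semicontinuous [5], so it contains $A_1,\dots,A_4$ at every point. Hence (3) fails everywhere for $y^*=e$.

This example separates the two pointwise hypotheses. Being a limit of uniformly nonsingular smooth mappings, it can also be inverted by the method of [24].

### 5.2. Underdetermined Systems

In Theorem 8, regularity along paths implied regularity along all compact spaces. This is the case $n=d$ of a general fact.

**Theorem 14.** *Let $g:\mathbb R^n\to\mathbb R^d$ be Lipschitz near $\bar x$, and let $m=n-d\ge0$. If (1) is regular along $\mathcal P_{m+1}$ at $\bar x$, then it is regular along $\mathcal P_\infty$.*

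*Proof.* Let $a,s$ be the constants of regularity, with $g$ $\ell$-Lipschitz on $B(\bar x,s)$. Call $z$ *good* if $\dim(g^{-1}(z)\cap B(\bar x,s))\le m$. By (D2), good points are dense.

Below, $c$ denotes constants which depend only on $n$, $a$ and $\ell$. We perform a bounded number of constructions, each of which moves points by at most a constant times the size of the data. So all of them stay in $B(\bar x,s)$ if the data lie close enough to $\bar x$.

*Step 1: filling.* Let $z$ be good, and let $\varphi$ be a continuous mapping of a sphere of any dimension into $g^{-1}(z)$, with image $Z$ of diameter $\delta$. We show that $\varphi$ extends to a mapping of the ball into $g^{-1}(z)$ whose image has diameter at most $c\delta$.

Fix $x_0\in Z$. The space $Z\times[0,1]$ belongs to $\mathcal P_{m+1}$. The family $(p,\tau)\mapsto(1-\tau)p+\tau x_0$ has residual at most $\ell\delta$, and the residual vanishes for $\tau=0$ and $\tau=1$. The error bound turns this family into a contraction of $Z$ inside $g^{-1}(z)\cap B(x_0,(1+a\ell)\delta)$. Composing with $\varphi$ gives the extension.

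*Step 2: pushing into a fibre.* Let $z$ be good, and let $\varphi$ be a continuous mapping on a compact polyhedron of dimension at most $n$, with $|g\circ\varphi-z|\le\eta$, where $\eta>0$. We show that there is a continuous $\psi$ with values in $g^{-1}(z)$ and $|\psi-\varphi|\le c\eta$.

Triangulate the polyhedron so that the image under $\varphi$ of each simplex has diameter at most $\eta$. Define $\psi$ at the vertices by the error bound. If $|\psi-\varphi|\le c_j\eta$ on the $j$-skeleton, then $\psi$ maps the boundary of each $(j+1)$-simplex to a set of diameter at most $(2c_j+1)\eta$. Step 1 extends $\psi$ to this simplex with $|\psi-\varphi|\le c_{j+1}\eta$.

*Step 3: descent.* Let $Q$ be a small cube centered at $\bar x$, let $|y^*|=1$, and let $t>0$ be small. Put $\zeta(x)=g(x)-ty^*$, and triangulate $Q$ with mesh at most $\eta\le t$. We construct a continuous $y:Q\to\mathbb R^n$ such that

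$$|y(x)-x|\le ct,\qquad|g(y(x))-\zeta(x)|\le c\eta. \tag{11}$$

At the vertices, use the error bound. Suppose that $y$ is defined and satisfies (11) on the $j$-skeleton, and let $\Delta$ be a $(j+1)$-simplex. Choose a good $z$ with $|z-\zeta|\le(\ell+1)\eta$ on $\Delta$. Then $|g\circ y-z|\le c\eta$ on the boundary of $\Delta$.

Step 2 gives a mapping $\psi$ of this boundary into $g^{-1}(z)$ with $|\psi-y|\le c\eta$. Its image has diameter at most $ct$. On a collar of the boundary, define $y$ by the linear homotopy from $y$ to $\psi$. On the rest of $\Delta$, use the extension of $\psi$ from Step 1. Then (11) holds on $\Delta$ with a larger constant. After $n$ stages, $y$ is defined on $Q$.

Now choose $\eta$ with $c\eta\le t/2$. By (11),

$$\langle y^*,g(y(x))\rangle\le\langle y^*,g(x)\rangle-t/2\qquad\text{on }Q.$$

Composing $y$ with an arbitrary family in $\operatorname{int}Q$ shows that $\langle y^*,g\rangle$ descends along $\mathcal P_\infty$ at rate $1/(2c)$. Theorem 5 completes the proof. □

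**Corollary 15.** *Let $g:X\to\mathbb R^d$ be Lipschitz near $\bar x$, and suppose that*

$$0\notin\operatorname{co}_j\partial\langle y^*,g\rangle(\bar x)\qquad\text{for all }y^*\ne0,$$

*where either*

(i) *$j=d+1$, or*

(ii) *$X=\mathbb R^n$, $n\ge d$ and $j=n-d+2$.*

*Then there are $a>0$ and a continuous mapping $\sigma$, defined near $g(\bar x)$, such that*

$$g(\sigma(z))=z,\qquad\|\sigma(z)-\bar x\|\le a|z-g(\bar x)|.$$

*Proof.* By Corollary 7, and by Theorem 14 in case (ii), equation (1) is regular along $\mathcal P_d$. Apply the error bound with $P$ a small closed ball around $g(\bar x)$ in $\mathbb R^d$, with $x(p)=\bar x$ and $z(p)=p$. □

In $\mathbb R^n$, the hypothesis of [1] corresponds to $j=n+1$. Corollary 15 never needs more than $(n+3)/2$ subgradients. We do not know whether these values of $j$ are optimal when $n>d$. The order $m+1$ in Theorem 14, however, cannot be lowered when $m=0$, $1$ or $3$, as the next example shows.

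**Example 16.** Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension $m+1$. For $x=(p,q)\in\mathbb F^2$, consider the cone over the Hopf fibration,

$$g(x)=\frac{(|p|^2-|q|^2,\ 2p\bar q)}{|x|}\in\mathbb R\times\mathbb F,\qquad g(0)=0.$$

Here $n-d=m$ and $|g(x)|=|x|$. A continuous right inverse near $0$ would give a section of the Hopf fibration, and no such section exists. So (1) is not regular along $\mathcal P_\infty$.

For a unit vector $y^*$, the quadratic form $|x|\langle y^*,g(x)\rangle$ has eigenvalues $\pm1$, each of multiplicity $m+1$. In suitable orthonormal coordinates we therefore have

$$\langle y^*,g\rangle=F(|p|,|q|),\qquad F(\alpha,\beta)=\frac{\alpha^2-\beta^2}{\sqrt{\alpha^2+\beta^2}}.$$

A computation gives $F_\alpha\ge\alpha/\sqrt{\alpha^2+\beta^2}$ and $-F_\beta\ge\beta/\sqrt{\alpha^2+\beta^2}$.

For a family over a space of dimension at most $m$, an arbitrarily small perturbation makes $q$ nowhere zero [9, Chapter VI]. Now lengthen $q$ by $t$ and shorten $p$ by $\min(t,|p|)$. This moves the family by at most $\sqrt2\,t$ and lowers $F$ by at least $t$. By Theorem 5, equation (1) is regular along $\mathcal P_m$.

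### 5.3. Sensitivity Analysis

Consider the generalized equation

$$z\in\varphi(x)+T(x), \tag{12}$$

where $\varphi:\mathbb R^n\to\mathbb R^n$ is $\mathcal C^1$ and $T$ is maximal monotone. This includes variational inequalities over arbitrary closed convex sets, and Karush–Kuhn–Tucker systems.

Let $\bar x$ solve (12) for $z=0$, and put $A=D\varphi(\bar x)$. Let $\mathcal N$ be the limiting Fréchet normal cone to the graph of $T$ at $(\bar x,-\varphi(\bar x))$. Metric regularity of (12) is equivalent to $-(A^Ty^*,y^*)\notin\mathcal N$ for all $y^*\ne0$. To obtain strong regularity in the sense of Robinson [21], it suffices to add to $\mathcal N$ its chords parallel to the diagonal.

**Corollary 17.** *Suppose that there is no $y^*\ne0$ for which $-(A^Ty^*,y^*)$ lies on a segment whose ends $(\xi_1,\eta_1),(\xi_2,\eta_2)\in\mathcal N$ satisfy $\xi_1-\eta_1=\xi_2-\eta_2$. Then for $z$ near $0$, (12) has exactly one solution near $\bar x$, and this solution is a Lipschitz function of $z$.*

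*Proof.* The resolvent $J=(I+T)^{-1}$ is nonexpansive and defined on $\mathbb R^n$. Put

$$g(w)=\varphi(Jw)+w-Jw,\qquad\bar w=\bar x-\varphi(\bar x).$$

The solutions of (12) correspond to those of $g(w)=z$, through $x=Jw$ and $w=x+z-\varphi(x)$. So it suffices to verify (4) for $g$ at $\bar w$.

Let $\theta=(A^T-I)y^*$. Since $\varphi$ is $\mathcal C^1$,

$$\partial\langle y^*,g\rangle(\bar w)=y^*+\partial\langle\theta,J\rangle(\bar w).$$

The graph of $J$ is the image of the graph of $T$ under $(x,v)\mapsto(x+v,x)$. By the scalarization formula [22, Proposition 9.24], $\eta\in\partial\langle\theta,J\rangle(\bar w)$ if and only if $(\eta-\theta,\eta)\in\mathcal N$.

If (4) fails for $y^*$, then $-y^*=\lambda\eta_1+(1-\lambda)\eta_2$ for two such vectors $\eta_1,\eta_2$ and some $\lambda\in[0,1]$. The same combination of the normals $(\eta_i-\theta,\eta_i)$ equals $-(A^Ty^*,y^*)$, contrary to the hypothesis. □

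## References

1. A. V. Arutyunov, A. F. Izmailov and S. E. Zhukovskiy, Continuous selections of solutions for locally Lipschitzian equations, J. Optim. Theory Appl., 185 (2020), 679–699.
2. J.-P. Aubin and I. Ekeland, Applied Nonlinear Analysis, Wiley, New York, 1984.
3. P. Bosch, A. Jourani and R. Henrion, Sufficient conditions for error bounds and applications, Appl. Math. Optim., 50 (2004), 161–181.
4. F. H. Clarke, On the inverse function theorem, Pacific J. Math., 64 (1976), 97–102.
5. F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.
6. M. Degiovanni and M. Marzocchi, A critical point theory for nonsmooth functionals, Ann. Mat. Pura Appl., 167 (1994), 73–100.
7. H. Federer, Geometric Measure Theory, Springer-Verlag, Berlin, 1969.
8. V. Gershkovich and H. Rubinstein, Morse theory for min-type functions, Asian J. Math., 1 (1997), 696–715.
9. W. Hurewicz and H. Wallman, Dimension Theory, Princeton University Press, Princeton, NJ, 1941.
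10. A. D. Ioffe, Approximate subdifferentials and applications, 3: the metric theory, Mathematika, 36 (1989), 1–38.
11. F. John, On quasi-isometric mappings, I, Comm. Pure Appl. Math., 21 (1968), 77–110.
12. B. Jubin, A microlocal characterization of Lipschitz continuity, Publ. Res. Inst. Math. Sci., 54 (2018).
13. M. Kashiwara, T. Monteiro Fernandes and P. Schapira, Truncated microsupport and holomorphic solutions of D-modules, Ann. Sci. École Norm. Sup., 36 (2003), 583–599.
14. G. Katriel, Mountain pass theorems and global homeomorphism theorems, Ann. Inst. H. Poincaré Anal. Non Linéaire, 11 (1994), 189–209.
15. B. Kummer, Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization, J. Optim. Theory Appl., 70 (1991), 561–582.
16. A. S. Lewis and C. H. J. Pang, Level set methods for finding critical points of mountain pass type, Nonlinear Anal., 74 (2011), 4058–4082.
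17. O. Martio, S. Rickman and J. Väisälä, Topological and metric properties of quasiregular mappings, Ann. Acad. Sci. Fenn. Ser. A I, 488 (1971), 1–31.
18. E. Michael, Continuous selections, II, Ann. of Math., 64 (1956), 562–580.
19. B. S. Mordukhovich, Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions, Trans. Amer. Math. Soc., 340 (1993), 1–35.
20. B. H. Pourciau, Hadamard's theorem for locally Lipschitzian maps, J. Math. Anal. Appl., 85 (1982), 279–285.
21. S. M. Robinson, Strongly regular generalized equations, Math. Oper. Res., 5 (1980), 43–62.
22. R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer-Verlag, Berlin, 1998.
23. N. Vichery, Homological differential calculus, arXiv:1310.4845.
24. J. Warga, An implicit function theorem without differentiability, Proc. Amer. Math. Soc., 69 (1978), 65–69.
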